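\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sop}{\mathcal S}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{On mean-field $GI/GI/1$ queues with additively bounded kernels: criteria for existence and uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-field $GI/GI/1$ queues whose interaction kernels are only Borel measurable, may vanish, and are bounded by $a(t)+K(H^\pm(X)+H(Y)^\theta)$, with $a$ locally integrable and $0\le\theta\le1$. The weights $H^\pm,H$ grow at most linearly in the queue length and are locally integrable in the elapsed times. For given weights we determine exactly the initial distributions from which every such system has a solution, and those from which every such system has exactly one. Both sets contain all distributions with bounded support. Necessity of the uniqueness condition uses, in general, kernels of variable sign. For power weights this condition is an explicit integral test, weaker than finiteness of the moment of order $1+\theta$ of the initial weight.

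\medskip\noindent
keywords: $GI/GI/1$; mean-field; unbounded intensities; existence; weak uniqueness; Osgood condition

\noindent
MSC: 60K25; 60G55; 90B22
\end{abstract}

\section{Introduction}

In a mean-field queue the intensities of arrival and service depend on the state of the queue and on the distribution $\mu_t$ of that state. Veretennikov \cite{V} constructed such a version of $GI/GI/1$, with intensities $\int\lambda^\pm(t,X,Y)\mu_t(dY)$. He proved existence for bounded continuous kernels $\lambda^\pm$, and weak uniqueness for bounded kernels that are also bounded away from zero. He expected that the lower bound, which excludes heavy tails, could be relaxed. The upper bound is restrictive too. It excludes all non-exponential Weibull hazard rates, as well as rates proportional to the queue length.

For bounded rates that are Lipschitz in total variation, neither continuity in the state nor a lower bound is needed. This is known from the general theory of nonlinear jump processes: see Monmarch\'e \cite[Proposition 2]{M}, and \cite{O,G} for earlier work. Unbounded rates have been treated under additional assumptions. For Markov chains we refer to \cite{FZ} and to \cite{CDT}; the latter assumes Lipschitz rates bounded away from zero and an exponential moment. The closest result for measurable kernels is due to Norris \cite[Theorem 2.1]{N}. It gives a unique global solution of the coagulation equation for kernels bounded by $\phi(x)+\phi(y)$, with a suitable sublinear weight $\phi$, when $\phi^2$ is integrable initially. Norris also gave an example of non-uniqueness. Second moments are used for uniqueness in more general kinetic equations \cite{K} and in mean-field exchange models \cite{JG,KM}. General service times have been treated for particular interactions, such as feedback of the departure flow \cite{RS} and randomized load balancing \cite{AR}.

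Here we obtain necessary and sufficient conditions. We add to a $GI/GI/1$ queue with arbitrary densities an interaction whose Borel kernels satisfy
\[
|\lambda^\pm(t,X,Y)|\le a(t)+K\big(H^\pm(X)+H(Y)^\theta\big),\qquad 0\le\theta\le1 .
\]
The function $a$ is locally integrable. Each weight is the sum of a term linear in the queue length and of locally integrable functions of the elapsed times, which may be unbounded on every interval. Let $W_t$ be the value of $H$ at time $t$ for a queue that has not yet jumped. The results are as follows.
\begin{itemize}
\item Every system of this class has a solution if and only if $\E\int_0^TW_t^\theta dt<\infty$ for all $T$ (Theorem \ref{thm1}). For $\theta=0$ this is no restriction.
\item Given this condition, every system of the class has exactly one solution if and only if a scalar integral inequality, which involves only $W$, has only the zero solution (Theorem \ref{thm2}). This holds for every bounded initial state.
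\item For power weights with integrable singularities the criterion is an integral test (Theorem \ref{thm3}). For example, if $\theta=1$ and the initial weight has a tail of order $v^{-2}(\log v)^\nu$, it holds exactly when $\nu\le1$. A second moment would require $\nu<-1$.
\end{itemize}
These results contain both theorems of \cite{V}. I am not aware of an earlier exact criterion for this model, even for intensities that depend only on queue lengths.

Necessity refers to the whole class; a particular system may be well posed without our conditions. The counterexample to uniqueness uses the positive part of the integral of a signed kernel. Non-negative kernels, as in \cite{V}, suffice when the weights depend only on the queue length, and also when $\theta=0$ and the server is initially busy. Hazard rates of laws with bounded support are not locally integrable on the half-line, so they are allowed only in the part of the intensity that does not depend on $\mu_t$.

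We use the standard coupling by common Poisson measures (see \cite{BM,M}) and, as \cite{V} does, likelihood ratios of trajectories. Here the likelihood ratios serve for existence: their weak compactness replaces continuity of the kernels. The main estimate shows that, for short times, the contribution of clocks restarted by jumps can be absorbed, so that only $W$ enters the criteria. The uniqueness condition is a comparison condition in the spirit of Perron and Kamke. The integral test combines Osgood's integral with its second-order analogue, familiar from \cite{Va}.

The Main section has three subsections, each with one theorem and its proof. Appendix 1 states two classical results, and Appendix 2 proves the a priori estimate.

\section{Main section}

A state is a triple $X=(k,x,y)$ with $k\in\mathbb Z_+$ and $x,y\ge0$, where $y=0$ if $k=0$. Here $k$ is the number of customers, $x$ is the time since the last arrival, and $y$ is the age of the current service. Put
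\[
X^+=(k+1,0,y),\quad X^-=(k-1,x,0)\ \ (k\ge1),\quad X+t=(k,\,x+t,\,y+t1_{k\ge1}).
\]
Fix $\gamma\in\{0,1\}$, $\theta\in[0,1]$ and locally integrable Borel functions $h^\pm:[0,\infty)\to[0,\infty)$. The weights are
\begin{gather*}
H^+(X)=1+\gamma k+h^+(x),\qquad H^-(X)=(1+\gamma k+h^-(y))1_{k\ge1},\\
H(X)=1+\gamma k+h^+(x)+h^-(y)1_{k\ge1},
\end{gather*}
so that $H^\pm\le H\le H^++H^-$. Fix also the law $\mu_0$ of $X_0=(k_0,x_0,y_0)$, and set
\[
W_t=H(X_0+t),\qquad q=1+\gamma k_0\le W_t .
\]
We write $\mu(f)=\int f\,d\mu$ and $z_+=\max(z,0)$, and we agree that $0^0=1$.

\medskip
{\bf The assumptions.} A {\em system} is a pair of intensities $\Lambda^\pm$ of the following form.
\begin{itemize}
\item[(A1)] The Borel functions $b^\pm\ge0$ are locally integrable on $[0,\ell^\pm)$, where $0<\ell^\pm\le\infty$. If $\ell^\pm<\infty$, then $\int_0^{\ell^\pm}b^\pm=\infty$ and $b^\pm=0$ on $[\ell^\pm,\infty)$. Almost surely $x_0<\ell^+$ and $y_0<\ell^-$. We write $b^+(X)=b^+(x)$ and $b^-(X)=b^-(y)1_{k\ge1}$.
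\item[(A2)] There are Borel kernels $\lambda^\pm$ with values in $\mathbb R^d$, and $1$-Lipschitz functions $G^\pm:\mathbb R^d\to[0,\infty)$ with $G^\pm(0)=0$, such that
\[
\Lambda^\pm[t,X,\mu]=b^\pm(X)+G^\pm\Big(\int\lambda^\pm(t,X,Y)\,\mu(dY)\Big),
\]
and $\lambda^-(t,X,Y)=0$ when $X$ has no customers.
\item[(A3)] For a constant $K$ and a locally integrable $a\ge0$ on $[0,\infty)$,
\[
|\lambda^\pm(t,X,Y)|\le a(t)+K\big(H^\pm(X)+H(Y)^\theta\big).
\]
\end{itemize}
In (A1), $b^\pm$ may be zero or the hazard rate of any law with a density. We call a system {\em scalar} if $b^\pm=0$, $d=1$ and $G^\pm(z)=z_+$. The model of \cite{V} is a scalar system with bounded non-negative kernels. It corresponds to $\gamma=0$, $h^\pm=0$, that is, to $W\equiv1$.

A {\em piecewise linear process} $X_t=(k_t,x_t,y_t)$ is right-continuous, has finitely many jumps on bounded intervals, each of the form $X\to X^\pm$, and follows the flow $X+t$ between them. A {\em solution} is such a process with initial law $\mu_0$ and marginals $\mu_t$, for which
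\begin{equation}\label{int}
\int_0^T\mu_t(H^\theta)\,dt<\infty\qquad\text{for all }T,
\end{equation}
and whose counting processes of arrivals and departures have the finite compensators $\int_0^t\Lambda^\pm[s,X_s,\mu_s]\,ds$. Condition \eqref{int} makes the integrals in (A2) converge for almost every $t$; at the other times we set them equal to zero. It is automatic if $\theta=0$ or $H\equiv1$.

The requirement on compensators is the martingale problem of \cite{V} in local form. Indeed, by the chain rule it makes
\begin{equation}\label{mp}
g(X_t)-\int_0^t\Big\{(\partial_xg+1_{k\ge1}\partial_yg)(X_s)+\sum_\pm\Lambda^\pm[s,X_s,\mu_s]\big(g(X_s^\pm)-g(X_s)\big)\Big\}ds
\end{equation}
a local martingale for all bounded $g$ with bounded continuous derivatives in $x,y$. For the converse, take $g=1_{k=j\pm1}$, integrate $1_{k_{s-}=j}$ against \eqref{mp}, and sum over $j$.

\medskip
{\bf Frozen processes.} Let $r^\pm(t,X)$ be Borel, with $r^-=0$ for $k=0$ and
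\begin{equation}\label{r}
0\le r^\pm(t,X)\le m(t)+KH^\pm(X),\qquad m\ge0\text{ locally integrable}.
\end{equation}
Let $\Pi^\pm$ be unit Poisson measures on $(0,\infty)^2$, independent of each other and of $X_0$, and let $(\mathcal F_t)$ be the filtration generated by all three. The {\em frozen process with rates $r$} starts at $X_0$ and follows the flow. It jumps to $X_{t-}^\pm$ at each atom $(t,z)$ of $\Pi^\pm$ with $z\le b^\pm(X_{t-})+r^\pm(t,X_{t-})$. By (A1) and \eqref{r}, the successive jumps are well defined and the ages stay below $\ell^\pm$. By Lemma \ref{lem1} below, the jumps do not accumulate. The process is Markov because $\Pi^\pm$ have independent increments.

If $(\mu_t)$ satisfies \eqref{int}, the rates $r^\pm=\Lambda^\pm[t,X,\mu_t]-b^\pm(X)$ satisfy \eqref{r} with $m(t)=a(t)+K\mu_t(H^\theta)$. By Lemma \ref{lem2}, the law of a process with these intensities and initial law $\mu_0$ is unique. So the solutions are, in law, exactly those frozen processes whose marginals equal the flow $(\mu_t)$ used to build them.

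Consider two frozen processes $X^1,X^2$, with rates $r_1,r_2$ and the same $b^\pm,X_0,\Pi^\pm$. They agree before the first time $\tau$ at which an atom is accepted by only one of them. The process $1_{\tau\le t}$ has intensity
\begin{equation}\label{rho}
\rho_t=1_{t\le\tau}\sum_\pm|r_1^\pm-r_2^\pm|(t,X^1_{t-}).
\end{equation}

Fix a horizon $T$. For a frozen process let $N_t$ be the number of jumps up to $t$, and put
\[
Q_t=q+N_t,\qquad F_t=h^+(x_t)1_{x_t<t}+h^-(y_t)1_{k_t\ge1,\,y_t<t},\qquad R_t=N_t+F_t .
\]
A clock that has been started or restarted after time $0$ shows less than $t$ at time $t$. Hence
\begin{equation}\label{split}
H(X_t)\le W_t+R_t .
\end{equation}
Let $\omega(\delta)=\sum_\pm\sup_{0\le v\le T}\int_v^{v+\delta}h^\pm$, which tends to zero with $\delta$. Integration between consecutive jumps gives
\begin{equation}\label{F}
\int_s^tF_v\,dv\le\omega(t-s)(1+N_t-N_s),\qquad s\le t\le T .
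\end{equation}
For a stopping time $\sigma$ write $\|\xi\|_\sigma=\E(\xi^2\mid\mathcal F_\sigma)^{1/2}$. In particular, $\|\cdot\|_0$ is conditional on $X_0$. The following estimate is proved in Appendix 2.

\begin{lemma}\label{lem1}
A frozen process does not explode. For $t\le T$ and every stopping time $\sigma\le t$,
\begin{equation}\label{N}
\|N_t-N_\sigma\|_\sigma\le C_0\Big(1+\int_0^tm(s)\,ds+(t-\sigma)Q_\sigma\Big),
\end{equation}
where $C_0$ depends only on $T,K,b^\pm,h^\pm$. With $C$ depending also on an upper bound for $\int_0^Tm$,
\begin{gather}
\|Q_T\|_\sigma\le CQ_\sigma,\qquad
\Big\|\int_\sigma^tR_v\,dv\Big\|_\sigma\le C\big((t-\sigma)Q_\sigma+\omega(t-\sigma)\big),\label{R}\\
\Big\|\int_s^tR_v\,dv\Big\|_0\le C\big((t-s)q+\omega(t-s)\big),\qquad 0\le s\le t.\label{R0}
\end{gather}
\end{lemma}

\subsection{Existence}

The condition for existence is
\begin{equation}\tag{E}
\E\int_0^TW_t^\theta\,dt<\infty\qquad\text{for all }T .
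\end{equation}

\begin{theorem}\label{thm1}
If {\rm(E)} holds, every system satisfying {\rm(A1)--(A3)} has a Markov solution with initial law $\mu_0$. If also $\E q<\infty$, then \eqref{mp} is a martingale. If {\rm(E)} fails, the scalar system with $\lambda^+=H(Y)^\theta$, $\lambda^-=0$ has no solution.
\end{theorem}

The restriction $\theta\le1$ cannot be dropped. Take $\gamma=1$, $h^\pm=0$ and $\theta>1$ in the last example. By Jensen's inequality the mean number $z(t)$ of arrivals would satisfy $z'\ge(1+z)^\theta$, and so would explode.

\medskip
{\em Proof of Theorem \ref{thm1}.} In the last example the arrival intensity is the deterministic function $\mu_t(H^\theta)$. If there is a solution, this function is locally integrable. Given $X_0$, the probability of no jump on $[0,T]$ is then a constant $c>0$. Thus $\mu_t(H^\theta)\ge c\,\E W_t^\theta$ on $[0,T]$, and (E) follows.

From now on assume (E). It implies $\E q^\theta<\infty$. By Jensen's inequality and \eqref{R0}, every frozen process has $\E\int_0^TR_t^\theta dt\le C\E q^\theta$. Hence every frozen process satisfies \eqref{int}.

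\smallskip
{\em Step 1: bounded kernels.} Let $\lambda_n^\pm$ be the radial projection of $\lambda^\pm$ onto the ball of radius $n$. It still satisfies (A3). For a measurable flow $\mu$, let $\mathcal T\mu$ be the flow of marginals of the frozen process built from $\lambda_n^\pm$ and $\mu$. By \eqref{rho},
\[
\|(\mathcal T\mu)_t-(\mathcal T\mu')_t\|_{TV}\le2\PP(\tau\le t)\le4n\int_0^t\|\mu_s-\mu'_s\|_{TV}\,ds .
\]
So the Picard iterates converge to a fixed point $\mu^n$. Let $X^n$ be the corresponding frozen process and $r_n^\pm$ its rates. They satisfy \eqref{r} with $m_n(t)=a(t)+K\mu^n_t(H^\theta)$.

\smallskip
{\em Step 2: uniform integrability.} Constants in this step do not depend on $n$. Put $I_n(t)=\int_0^t\mu_s^n(H^\theta)ds<\infty$. We claim that $\sup_nI_n(T)<\infty$. This is obvious for $\theta=0$, so let $\theta>0$. By \eqref{N}, $\E(N^n_t\mid X_0)\le C(q+I_n(t))$, and hence
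\[
\E(1+N_t^n)^\theta\le C(1+I_n(t)).
\]
Applying \eqref{F} on intervals of length at most $\delta$ gives $\int_0^tF^n_s\,ds\le\omega(\delta)(T/\delta+1+N^n_t)$. By \eqref{split} and H\"older's inequality,
\[
I_n(t)\le C_\delta+C\int_0^tI_n(s)\,ds+C\omega(\delta)^\theta I_n(t),
\]
with $C$ independent of $\delta$. Choose $\delta$ so that $C\omega(\delta)^\theta\le1/2$. Gronwall's lemma proves the claim. Thus \eqref{R} and \eqref{R0} hold uniformly in $n$.

For $L>0$, integration between jumps gives
\[
\int_0^T(R_t^n-3L)_+dt\le T(N_T^n-L)_++(1+N_T^n)\sum_\pm\int_0^T(h^\pm(v)-L)_+dv .
\]
Since $\|N_T^n\|_0\le Cq$, it follows that
\begin{equation}\label{ui}
\E\Big(\int_0^T(R_t^n-3L)_+dt\Bigm|X_0\Big)\le Cq\Big(\min\big(1,\tfrac qL\big)+\sum_\pm\int_0^T(h^\pm(v)-L)_+dv\Big).
\end{equation}
The right side is at most $Cq$ and tends to zero as $L\to\infty$. Let $\Gamma_j=\{\int_0^TW_tdt\le j\}$. These events increase to the whole space, and $q\le j/T$ on $\Gamma_j$. By \eqref{split}, \eqref{ui} and dominated convergence, both families
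\[
\big(1_{\Gamma_j}H(X^n_t)\big)_{n\ge1}\quad(j\text{ fixed}),\qquad\big(H(X_t^n)^\theta\big)_{n\ge1}
\]
are uniformly integrable for $dt\,d\PP$ on $[0,T]$. For the second family with $\theta>0$, we also use Jensen's inequality and $\E q^\theta<\infty$. Consequently $(m_n)$ is uniformly integrable, and so is $(1_{\Gamma_j}r_n^\pm(t,X^n_t))_n$ for each $j$.

\smallskip
{\em Step 3: compactness.} Let $P^*$ be the law on $[0,T]$ of the frozen process with rates $r^+=1$, $r^-=1_{k\ge1}$. By Lemma \ref{lem2}, the law of $X^n$ has a density $D_n$ with respect to $P^*$, and
\[
D_n\le e^{2T}\prod_i\frac{b^{e_i}(X_{t_i-})+r_n^{e_i}(t_i,X_{t_i-})}{b^{e_i}(X_{t_i-})+1},
\]
where $t_i$ and $e_i\in\{+,-\}$ are the times and types of the jumps. If a factor exceeds $L\ge2$, then $r_n>L$ and $r_n\ge b$ at that jump. Such jumps therefore have intensity at most $2\sum_\pm r_n^\pm1_{r_n^\pm>L}$. For all $j,l$ we obtain
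\begin{align*}
\PP\big(D_n(X^n)>e^{2T}L^l\big)\le{}&\PP(\Gamma_j^c)+\PP(\Gamma_j,\,N_T^n>l)\\
&+2\sum_\pm\E\,1_{\Gamma_j}\int_0^T\big(r_n^\pm1_{r_n^\pm>L}\big)(t,X_t^n)\,dt .
\end{align*}
Choose $j$, then $l$, then $L$ large. By Step 2 the right side is small uniformly in $n$. The left side equals $\int D_n1_{D_n>e^{2T}L^l}\,dP^*$, so $(D_n)$ is uniformly integrable under $P^*$.

Apply Lemma \ref{lem3} and diagonalize over integer $T$. This gives a subsequence, still indexed by $n$, and a measurable flow of probability measures $\mu_t$, such that
\begin{equation}\label{set}
\mu_t^n(f)\to\mu_t(f)\quad\text{for every $t$ and every bounded Borel $f$.}
\end{equation}
By truncation and Fatou's lemma, $\mu$ satisfies \eqref{int}.

\smallskip
{\em Step 4: the limit.} Let $X$ be the frozen process built from $\lambda^\pm$ and $\mu$, with rates $r^\pm$. For $n\ge L$, both $|\lambda^\pm_n-\lambda^\pm_L|$ and $|\lambda^\pm-\lambda^\pm_L|$ are at most $(|\lambda^\pm|-L)_+$. By (A2) and (A3), for almost every $t$,
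\begin{align*}
|r_n^\pm-r^\pm|(t,X_t)\le{}&\Big|\int\lambda_L^\pm(t,X_t,Y)(\mu^n_t-\mu_t)(dY)\Big|+2\big(a(t)+KH(X_t)-L/2\big)_+\\
&+(\mu_t^n+\mu_t)\big((KH^\theta-L/2)_+\big).
\end{align*}
Integrate against $1_{\Gamma_j}\,dt\,d\PP$. For fixed $L$, the integral of the first term tends to zero by \eqref{set} and bounded convergence. The other two integrals tend to zero as $L\to\infty$, uniformly in $n$, by \eqref{split}, \eqref{R0}, \eqref{int} and Step 2. By \eqref{rho},
\[
\PP(\Gamma_j,\ X^n\not\equiv X\text{ on }[0,T])\to0\qquad\text{for every }j .
\]
Thus $\mu_t^n$ converges in total variation to the law of $X_t$. By \eqref{set} this law is $\mu_t$, so $X$ is a solution. If $\E q<\infty$, then $\E N_T<\infty$ by \eqref{N}, and \eqref{mp} is a martingale. \qed

\subsection{Weak uniqueness}

Assume (E). For a non-decreasing function $u:[0,T]\to[0,\infty)$ put
\[
Z_t=\int_0^tW_su(s)\,ds,\qquad
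\Sop u(t)=\E(1\wedge Z_t)+\int_0^t\E\big[W_s^\theta(1\wedge Z_s)\big]ds .
\]
Informally, $1\wedge Z_t$ measures the chance that a perturbation $u$ of the mean field changes the trajectory starting at $X_0$. Then $\Sop u$ measures the effect of the changed trajectories on the mean field. The condition for uniqueness is the following.
\begin{itemize}
\item[(U)] For all $T,C>0$, the only non-decreasing $u:[0,T]\to[0,\infty)$ with $u\le C\Sop u$ on $[0,T]$ is $u\equiv0$.
\end{itemize}

\begin{theorem}\label{thm2}
Let {\rm(E)} hold.
\begin{itemize}
\item[\rm(a)] If {\rm(U)} holds, every system satisfying {\rm(A1)--(A3)} has exactly one solution in law with initial law $\mu_0$.
\item[\rm(b)] If {\rm(U)} fails, some scalar system satisfying {\rm(A1)--(A3)} has two solutions with initial law $\mu_0$ and different marginals. If $h^\pm=0$, or if $\theta=0$ and $k_0\ge1$ almost surely, it can be chosen with non-negative kernels and $a=0$.
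\item[\rm(c)] Condition {\rm(U)} holds if $\E\big(\int_0^TW_tdt\big)^{1+\theta}<\infty$ for all $T$.
\end{itemize}
\end{theorem}

The moment condition in (c) also implies (E). It holds for every bounded $X_0$, and for every $X_0$ in the setting of \cite{V}. Since the marginals determine the frozen process, (a) also gives pathwise uniqueness among solutions driven by given $X_0,\Pi^\pm$.

In the proofs, $t_*=\inf\{t:u(t)>0\}$ for the function $u$ under consideration. The symbol $\eta(t)$ denotes a non-random, non-decreasing function that tends to zero as $t\downarrow t_*$. Like $C$, it may change from line to line. If $u\not\equiv0$ and $u\le C\Sop u$ on $[0,T]$, then $u(t_*)=0$ and $t_*<T$.

\medskip
{\em Proof of Theorem \ref{thm2}.} (a) Existence is Theorem \ref{thm1}. Realize two solutions as frozen processes $X^1,X^2$ with the same $X_0,\Pi^\pm$. With $\tau$ as in \eqref{rho}, put
\[
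\varphi(t)=\PP(\tau\le t),\qquad\psi(t)=\sum_{i=1}^2\E\big[H(X_t^i)^\theta1_{\tau\le t}\big],\qquad\Psi(t)=\int_0^t\psi(s)\,ds,
\]
and $u=\varphi+\Psi$. The functions $\varphi,\Psi$ are finite, continuous and non-decreasing. Suppose that $\varphi\not\equiv0$. Then $t_*<\infty$ and $\tau>t_*$ almost surely. Take $T=t_*+1$ and $t\in[t_*,T]$.

The processes coincide before $\tau$, so (A2) and (A3) give, for almost every $s$ and all $X$,
\[
|r_1^\pm-r_2^\pm|(s,X)\le2\big(a(s)+KH(X)\big)\varphi(s)+K\psi(s).
\]
By \eqref{rho} and \eqref{split},
\begin{equation}\label{irho}
\int_0^t\rho_s\,ds\le C\Big(Z_t+\Psi(t)+\eta(t)\varphi(t)+\int_{t_*}^tR^1_s\varphi(s)\,ds\Big).
\end{equation}
The last integral equals $\int_{t_*}^t\big(\int_v^tR_s^1ds\big)d\varphi(v)$. By Minkowski's inequality and \eqref{R0}, its norm $\|\cdot\|_0$ is at most
\[
C\int_{t_*}^t\big((t-v)q+\omega(t-v)\big)d\varphi(v)\le Cq\int_{t_*}^t\varphi(s)\,ds+\eta(t)\varphi(t)\le CZ_t+\eta(t)\varphi(t).
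\]

We weight the probability of separation by the number of earlier jumps:
\[
\pi_t=q^{-1}\E\big(Q^1_{\tau-}1_{\tau\le t}\mid X_0\big)\ge\PP(\tau\le t\mid X_0).
\]
By \eqref{R}, $\pi_t\le C$. By the compensation formula and the Cauchy--Schwarz inequality,
\[
\pi_t=q^{-1}\E\Big(\int_0^tQ^1_{s-}\rho_s\,ds\Bigm|X_0\Big)\le q^{-1}\|Q_T^1\|_0\,\Big\|\int_0^t\rho_s\,ds\Big\|_0 .
\]
Together with \eqref{irho}, these two bounds give
\begin{equation}\label{pi}
\pi_t\le C(1\wedge Z_t)+C\Psi(t)+\eta(t)\varphi(t).
\end{equation}

Next we estimate $\Psi$. Apply \eqref{R} with $\sigma=\tau\wedge t$, and Jensen's inequality. On $\{\tau\le t\}$,
\begin{align*}
\E\Big(\int_\tau^t(R_s^i)^\theta ds\Bigm|\mathcal F_\sigma\Big)
&\le C(t-\tau)^{1-\theta}\big((t-\tau)Q_\tau^i+\omega(t-\tau)\big)^\theta\\
&\le C(t-\tau)(Q_\tau^i)^\theta+\eta(t).
\end{align*}
We have $q\le Q_\tau^i\le Q^1_{\tau-}+1\le2Q^1_{\tau-}$ and $q\le W_s$. Hence $(Q^i_\tau)^\theta\le2W_s^\theta Q^1_{\tau-}/q$ for every $s$. By \eqref{split} and Fubini's theorem,
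\begin{align*}
\Psi(t)&\le C\,\E\Big[1_{\tau\le t}\frac{Q^1_{\tau-}}q\int_\tau^tW_s^\theta ds\Big]+\eta(t)\varphi(t)\\
&=C\int_{t_*}^t\E(W_s^\theta\pi_s)\,ds+\eta(t)\varphi(t).
\end{align*}
Insert \eqref{pi}. Since $\int_{t_*}^t\E W_s^\theta ds\to0$ as $t\downarrow t_*$, we get
\[
\Psi(t)\le C\Sop u(t)+\eta(t)u(t).
\]
Also, by \eqref{pi}, $\varphi(t)\le\E\pi_t\le C\Sop u(t)+C\Psi(t)+\eta(t)u(t)$. Therefore $u\le C\Sop u+\eta u$. Choose $t_1>t_*$ with $\eta(t_1)\le1/2$. Then $u\le2C\Sop u$ on $[0,t_1]$ and $u(t_1)>0$, contrary to (U). Thus $\tau=\infty$ almost surely.

\smallskip
(b) We first construct a process with jumps. We then choose kernels for which both this process and the process without jumps are solutions.

Let $u\not\equiv0$ satisfy $u\le C\Sop u$ on $[0,T]$. Put
\[
\beta(t)=\E\big[W_t^\theta(1\wedge Z_t)\big],\qquad B(t)=\int_0^t\beta(s)\,ds .
\]
All rates and kernels below are set to zero for $t>T$, and on the null set where $\E W_t^\theta=\infty$. Let $X$ be the frozen process with $b^\pm=0$ and
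\[
r^+(t,X)=u(t)H^+(X)+\beta(t),\qquad r^-(t,X)=u(t)H^-(X).
\]
Its first jump time $\sigma$ satisfies
\[
\PP(\sigma\le t\mid X_0)\ge1-e^{-Z_t-B(t)}\ge\tfrac12\min\big(1,Z_t+B(t)\big).
\]
Now $\Sop u(t)=\E(1\wedge Z_t)+B(t)$ and $B(T)<\infty$. So for some $c>0$,
\begin{equation}\label{low}
\PP(\sigma\le t)\ge c\,u(t),\qquad\E\big(W_t^\theta1_{\sigma\le t}\big)\ge\tfrac12\beta(t),\qquad t\le T .
\end{equation}

We must detect the event $\{\sigma\le t\}$ from the marginal at time $t$. For $\vartheta\in\{0,\theta\}$ and $Y=(k,x,y)$, let
\[
\kappa_\vartheta(t,Y)=(1+h^+(x))^\vartheta1_{x\ge t}+H(Y)^\vartheta1_{x\ge t,\,y\ge t,\,k\ge1}.
\]
Each term, evaluated at $X_t$, is either zero or equal to its value at $X_0+t$. If $k_0\ge1$, the second term equals $W_t^\vartheta$ at $X_0+t$ and vanishes at $X_t$ for $t\ge\sigma$. If $k_0=0$, the first jump is an arrival, and the first term has this property. Hence
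\[
\kappa_\vartheta(t,X_0+t)-\kappa_\vartheta(t,X_t)\ge W_t^\vartheta1_{\sigma\le t}.
\]
The functions $f_\vartheta(t,Y)=\E\kappa_\vartheta(t,X_0+t)-\kappa_\vartheta(t,Y)$ therefore satisfy
\begin{equation}\label{det}
\E f_\vartheta(t,X_0+t)=0,\qquad\bar f_\vartheta(t):=\E f_\vartheta(t,X_t)\ge\E\big(W_t^\vartheta1_{\sigma\le t}\big).
\end{equation}
With the convention $0/0=0$, define
\begin{align*}
\lambda^+(t,X,Y)&=\frac{u(t)}{\bar f_0(t)}H^+(X)f_0(t,Y)+\frac{\beta(t)}{\bar f_\theta(t)}f_\theta(t,Y),\\
\lambda^-(t,X,Y)&=\frac{u(t)}{\bar f_0(t)}H^-(X)f_0(t,Y).
\end{align*}
The ratios are bounded by \eqref{low} and \eqref{det}. Moreover $|f_0|\le2$ and $|f_\theta(t,Y)|\le2\E W_t^\theta+2H(Y)^\theta$. So (A3) holds with $a(t)=4\E W_t^\theta$.

The integrals of $\lambda^\pm$ against the law of $X_t$ equal $r^\pm$. Their integrals against the law of $X_0+t$ vanish. Both processes are frozen processes, so they satisfy \eqref{int}, and both solve the scalar system with these kernels. Their marginals at time $T$ differ because $\bar f_0(T)\ge c\,u(T)>0$.

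If $h^\pm=0$, then $H^+=H$, and \eqref{low} remains true with $r^-=0$. In this case take $\lambda^-=0$ and $f_\vartheta(t,Y)=H(Y)^\vartheta1_{x<t}$. If $\theta=0$ and $k_0\ge1$, keep the original rates and take $f_0=1-1_{x\ge t,\,y\ge t,\,k\ge1}$. In both cases \eqref{det} holds, the kernels are non-negative, and (A3) holds with $a=0$.

\smallskip
(c) Suppose that $u\not\equiv0$ and $u\le C\Sop u$. Put $J_t=\int_{t_*}^tW_sds$. For $t>t_*$ and $s\le t$ we have $Z_s\le u(t)J_t$. By H\"older's inequality and dominated convergence,
\[
\Sop u(t)\le u(t)\,\E\big(J_t+T^{1-\theta}J_t^{1+\theta}\big)\le\eta(t)u(t).
\]
This is impossible for $t$ slightly larger than $t_*$. \qed

\subsection{An integral test}

For power weights, (U) can be read off the tail of $\mu_0$. The next theorem covers, in particular, weights that dominate Weibull and gamma hazard rates of any shape.

\begin{theorem}\label{thm3}
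Let $h^\pm(x)=\alpha x^p+h_0(x)$, where $\alpha\ge0$, $p>0$ and $0\le h_0\in L^1(0,\infty)$. Put
\[
V=1+\gamma k_0+\alpha(x_0^p+y_0^p),\qquad M_\vartheta(v)=\E\big[V^\vartheta(V\wedge v)\big].
\]
Then {\rm(E)} is equivalent to $\E V^\theta<\infty$. Assume that this holds.
\begin{itemize}
\item[\rm(a)] Condition {\rm(U)} is equivalent to
\begin{equation}\label{test}
\int_1^\infty\frac{dv}{v\big(M_0(v)+\sqrt{M_\theta(v)}\big)}=\infty .
\end{equation}
\item[\rm(b)] Let $\gamma=1$, $h^\pm=0$, and let $k_0$ be even almost surely. Consider the scalar system with the continuous, time-independent kernels
\[
\lambda^+(X,Y)=\big(1+k+(k')^\theta\big)1_{k\ {\rm even},\ k'\ {\rm odd}},\qquad\lambda^-=0,
\]
where $k,k'$ are the queue lengths in $X,Y$. Its solution is unique in law if and only if \eqref{test} holds.
\end{itemize}
\end{theorem}

For example, let $\PP(V>v)\asymp v^{-1-\theta}(\log v)^\nu$ with $\nu>-1$, so that $\E V^{1+\theta}=\infty$. Then $M_\theta(v)\asymp(\log v)^{\nu+1}$, and $M_0$ is bounded if $\theta>0$. So \eqref{test} holds exactly for $\nu\le1$ when $\theta>0$, and exactly for $\nu\le0$ when $\theta=0$.

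\medskip
{\em Proof of Theorem \ref{thm3}.} On $[0,T]$,
\begin{equation}\label{WV}
V\le W_t\le CV+\xi_t,\qquad W_t^\theta\le CV^\theta+\xi_t,
\end{equation}
where $\xi_t=h_0(x_0+t)+h_0(y_0+t)$. The integral of $\xi$ over an interval is at most $2\|h_0\|_{L^1}$. It tends to zero with the length of the interval, uniformly in $X_0$. The statement about (E) follows.

For $\vartheta\in\{0,\theta\}$ put
\[
\chi_\vartheta(z)=\E\big[V^\vartheta(1\wedge Vz)\big],\qquad\chi(z)=\chi_0(z)+\sqrt{z\chi_\theta(z)} .
\]
The functions $\chi_\vartheta$ are continuous, concave and non-decreasing, and they vanish only at zero. Since $\chi_\vartheta(z)=zM_\vartheta(1/z)$, condition \eqref{test} says that $\int_0^1dz/\chi(z)=\infty$.

\smallskip
(a) Suppose that $u\not\equiv0$ and $u\le C\Sop u$. Put
\[
\Phi(t)=\int_0^tu(s)\,ds,\qquad A(t)=\int_0^t\chi_\theta(\Phi(s))\,ds .
\]
By \eqref{WV}, $Z_s\le CV\Phi(s)+\eta(t)u(t)$ for $t_*\le s\le t$. Therefore
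\begin{align*}
\Sop u(t)&\le(1+2\|h_0\|_{L^1})\,\E(1\wedge Z_t)+C\int_{t_*}^t\E\big[V^\theta(1\wedge Z_s)\big]ds\\
&\le C\big(\chi_0(\Phi(t))+A(t)\big)+\eta(t)u(t).
\end{align*}
Hence $u\le C(\chi_0(\Phi)+A)$ on some interval $[t_*,t_1]$ with $t_1>t_*$.

Let $z(t)=\Phi(t)+\int_0^tA(s)\,ds$. Almost everywhere, $(A^2)'=2A\chi_\theta(\Phi)\le2z'\chi_\theta(z)$, so $A^2\le2z\chi_\theta(z)$. It follows that $z'=u+A\le C\chi(z)$ almost everywhere on $[t_*,t_1]$. Since $z(t_*)=0$ and $z>0$ afterwards,
\[
\int_0^{z(t_1)}\frac{dv}{\chi(v)}\le C(t_1-t_*)<\infty .
\]
So \eqref{test} fails.

Conversely, let \eqref{test} fail. On a small interval $[0,T]$ define $\Phi$ by $\int_0^{\Phi(t)}dz/\chi(z)=t$. Then $u=\Phi'=\chi(\Phi)$ is non-decreasing, and positive for $t>0$. Define $A$ as above. For $z=\Phi(t)>0$, concavity of $\chi_\theta$ gives
\[
A(t)=\int_0^z\frac{\chi_\theta(v)}{\chi(v)}\,dv\ge\frac{z\chi_\theta(z)}{2\chi(z)}=\frac{(\chi(z)-\chi_0(z))^2}{2\chi(z)}\ge\frac{\chi(z)}2-\chi_0(z).
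\]
Since $W\ge V$, we conclude that
\begin{equation}\label{sub}
u=\Phi'\le2\big(\chi_0(\Phi)+A\big)\le2\Sop u .
\end{equation}
So (U) fails.

\smallskip
(b) If \eqref{test} holds, uniqueness follows from (a) and Theorem \ref{thm2}. Suppose that it fails. Here $V=1+k_0$, and the process without jumps is a solution. Consider the equations
\begin{equation}\label{ode}
\begin{aligned}
v(t)&=\int_0^t\E\big[1-e^{-Vv(s)-w(s)}\big]ds,\\
w(t)&=\int_0^t\E\big[V^\theta\big(1-e^{-Vv(s)-w(s)}\big)\big]ds .
\end{aligned}
\end{equation}
Given a non-negative solution $(v,w)$, let the queue have at most one arrival, with hazard rate $Vv'+w'$. After that arrival its length is the odd number $V$. So \eqref{ode} says precisely that this process solves our system.

It remains to find a non-zero solution of \eqref{ode}. With $\Phi$ from \eqref{sub}, put $v_0(t)=\Phi(t/8)$ and $w_0(t)=\frac12\int_0^t\chi_\theta(v_0(s))\,ds$. Then
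\[
v_0'\le\tfrac14\big(\chi_0(v_0)+w_0\big),\qquad w_0'=\tfrac12\chi_\theta(v_0).
\]
Keep both functions constant after a small positive time at which $w_0\le1$. The inequality $1-e^{-z}\ge\frac12(1\wedge z)$ shows that $(v_0,w_0)$ is a subsolution of \eqref{ode}. The right sides of \eqref{ode} are increasing in $(v,w)$ and at most $t\,\E V^\theta$. So the Picard iterates started from $(v_0,w_0)$ increase to a non-zero solution. \qed

\section*{Appendix 1}

We use two classical results.

\begin{lemma}[see Jacod \cite{J}]\label{lem2}
The law of a non-explosive marked point process, together with an initial variable, is determined by the law of that variable and by the compensator, given as a predictable functional of the trajectory. In particular, let a piecewise linear process have Borel intensities $\Lambda^\pm(t,X_{t-})$. Given $X_0$, the times $t_1<\dots<t_j$ and types $e_1,\dots,e_j$ of all its jumps on $[0,T]$ have the density
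\[
\prod_{i=1}^j\Lambda^{e_i}(t_i,X_{t_i-})\,\exp\Big(-\int_0^T(\Lambda^++\Lambda^-)(t,X_t)\,dt\Big)
\]
with respect to Lebesgue measure in the times and counting measure in $j$ and the types.
\end{lemma}

\begin{lemma}[Dunford--Pettis, see \cite{DM}]\label{lem3}
A uniformly integrable sequence on a probability space has a subsequence that converges weakly in $L^1$.
\end{lemma}

\section*{Appendix 2}

{\em Proof of Lemma \ref{lem1}.} Choose $0<\delta<\ell^+\wedge\ell^-$ so that
\[
\sum_\pm\int_0^\delta\big(b^\pm(v)+Kh^\pm(v)\big)dv\le\tfrac12 .
\]
Call an arrival at time $s$ {\em early} if $x_{s-}\le\delta$, and a departure early if $y_{s-}\le\delta$. Arrivals that are not early are more than $\delta$ apart, and so are such departures. Hence at most $2(T/\delta+1)$ jumps on $[0,T]$ are not early.

First stop the process at its $j$-th jump. For $\sigma\le s\le t$ put $n_s=N_s-N_\sigma$. Since $1+\gamma k_s\le Q_\sigma+n_s$, the intensity of early jumps is at most
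\[
2m(s)+2K(Q_\sigma+n_s)+(b^++Kh^+)(x_s)1_{x_s\le\delta}+(b^-+Kh^-)(y_s)1_{y_s\le\delta,\,k_s\ge1}
\]
before the stopping time, and zero after it. Between consecutive jumps the last two terms have total integral at most $1/2$. Let $\mathcal M_s$ be the compensated number of early jumps on $(\sigma,s]$, and put
\[
\Delta=1+\int_0^tm(v)\,dv+(t-\sigma)Q_\sigma .
\]
Then
\[
n_s\le C\Delta+2K\int_\sigma^sn_v\,dv+\tfrac12(1+n_s)+\mathcal M_s ,
\]
where $C$ depends only on $T,K,\delta$. Move $n_s/2$ to the left and apply Gronwall's lemma pathwise. This gives $n_t\le C(\Delta+\sup_{\sigma\le s\le t}|\mathcal M_s|)$. By Doob's inequality,
\[
\Big\|\sup_{\sigma\le s\le t}|\mathcal M_s|\Big\|_\sigma^2\le4\,\E(n_t\mid\mathcal F_\sigma)\le4\|n_t\|_\sigma .
\]
Thus $\|n_t\|_\sigma\le C\Delta+C\|n_t\|_\sigma^{1/2}$. Since $n_t\le j$ and $\Delta\ge1$, we obtain $\|n_t\|_\sigma\le C_0\Delta$, with $C_0$ independent of $j$. Letting $j\to\infty$ with $\sigma=0$ proves non-explosion. The same limit for general $\sigma$ proves \eqref{N}.

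The first bound in \eqref{R} follows from \eqref{N} with $t=T$, because $Q_\sigma\ge1$. By \eqref{F},
\[
\int_\sigma^tR_v\,dv\le(t-\sigma)Q_T+\omega(t-\sigma)(1+N_t-N_\sigma).
\]
The second bound in \eqref{R} now follows from the first, from \eqref{N}, and from $\omega(t-\sigma)\le\omega(T)$. Finally, take $\sigma=s$ in that bound and use $\|Q_s\|_0\le Cq$ to obtain \eqref{R0}. \qed

\begin{thebibliography}{99}

\bibitem{AR} R. Aghajani, K. Ramanan, The hydrodynamic limit of a randomized load balancing network, arXiv:1707.02005.

\bibitem{BM} P. Br\'emaud, L. Massouli\'e, Stability of nonlinear Hawkes processes, {\em Ann. Probab.} 24 (1996), 1563--1588.

\bibitem{CDT} S.E. Choutri, B. Djehiche, H. Tembine, Optimal control and zero-sum games for Markov chains of mean-field type, arXiv:1606.04244.

\bibitem{DM} C. Dellacherie, P.-A. Meyer, {\em Probabilities and Potential}, North-Holland, 1978, Chapter II.

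\bibitem{FZ} S. Feng, X. Zheng, Solutions of a class of nonlinear master equations, {\em Stochastic Process. Appl.} 43 (1992), 65--84.

\bibitem{G} C. Graham, McKean--Vlasov It\^o--Skorohod equations, and nonlinear diffusions with discrete jump sets, {\em Stochastic Process. Appl.} 40 (1992), 69--82.

\bibitem{J} J. Jacod, Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales, {\em Z. Wahrsch. Verw. Gebiete} 31 (1975), 235--253.

\bibitem{JG} W. Jatuviriyapornchai, S. Grosskinsky, Derivation of mean-field equations for stochastic particle systems, arXiv:1703.08811.

\bibitem{K} V.N. Kolokoltsov, {\em Nonlinear Markov Processes and Kinetic Equations}, Cambridge University Press, 2010.

\bibitem{KM} A. Koutsimpela, E. Magnanini, Mean-field limits for stochastic particle systems on dense graphs, arXiv:2606.11369.

\bibitem{M} P. Monmarch\'e, Elementary coupling approach for non-linear perturbation of Markov processes with mean-field jump mechanisms and related problems, arXiv:1809.10953.

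\bibitem{N} J.R. Norris, Smoluchowski's coagulation equation: uniqueness, non-uniqueness and a hydrodynamic limit for the stochastic coalescent, {\em Ann. Appl. Probab.} 9 (1999), 78--109.

\bibitem{O} K. Oelschl\"ager, A martingale approach to the law of large numbers for weakly interacting stochastic processes, {\em Ann. Probab.} 12 (1984), 458--479.

\bibitem{RS} A. Rybko, S. Shlosman, Poisson hypothesis for information networks, I, II, {\em Moscow Math. J.} 5 (2005).

\bibitem{Va} J.L. V\'azquez, A strong maximum principle for some quasilinear elliptic equations, {\em Appl. Math. Optim.} 12 (1984), 191--202.

\bibitem{V} A.Yu. Veretennikov, On mean-field $GI/GI/1$ queueing model: existence and uniqueness, arXiv:1804.07830.

\end{thebibliography}

\end{document}
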